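# Mutual Transfer Learning Beyond the Oracle, Without Recovering the Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

In mutual transfer learning, $M$ data units fall into unknown subgroups, and the benchmark is the generalized least squares (GLS) oracle that is told these subgroups. The usual route to this benchmark is exact recovery, which in the presence of random effects takes a separation of order $\sqrt{\log M}$. We construct a polynomial-time estimator that is asymptotically equivalent to the oracle whenever the separation $\Delta$ diverges, at any speed, and $\Delta^2\ge C\{q+\log(1/w)\}$. Here $q$ is the number of heterogeneous features and $w$ is a lower bound on the subgroup proportions. For bounded $q$, this condition is necessary up to the constant. The random effects have an unknown, possibly asymmetric, sub-Gaussian law, and each unit may have its own size, design and noise laws. For non-Gaussian random effects, one further step improves on the oracle and comes arbitrarily close to the semiparametric efficiency bound for labeled data.

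## 1. Introduction

Transfer learning improves inference in one data domain by borrowing from related ones. In mutual transfer learning (MTL), introduced by Cheng, Qiao & Cheng (2020), all domains both lend and borrow, and the data must show which of them belong together. Their model for the $i$-th of $M$ data units is

$$y_i=x_i\beta+z_i\vartheta_i+\varepsilon_i,\qquad \vartheta_i=\alpha_{L_i}+u_i. \tag{1}$$

The coefficient $\beta\in\mathbb R^p$ is global, $\alpha_1,\dots,\alpha_S\in\mathbb R^q$ belong to the subgroups, $L_i$ is an unknown label, and the $u_i$ are i.i.d. random effects. Their main result, Theorem 4.2, says that with probability tending to one, some local minimizer of a concave fusion criterion equals the GLS oracle.

That theorem does not say how to find this minimizer, and we show that under its signal condition no procedure can do so in general. The random effects do not average out within a unit. Even Gaussian ones make exact recovery require $\Delta^2\gtrsim\log M$, where $\Delta=\min_{r\ne s}\|\alpha_r-\alpha_s\|$ (Chen & Yang, 2021; Ndaoud, 2022).

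Later work on MTL (Xu et al., 2022; 2024) also aims at recovering the partition, as does the fusion method of Ma & Huang (2017). Chen & Mukherjee (2026) obtain oracle inference through exact recovery, with within-cluster heterogeneity smaller than the pooled standard error. Dzemski & Okui (2021) allow misclassification in long panels without random effects. For spherical Gaussian mixtures, a separation of order $\sqrt{\log S}$ suffices to learn the means (Regev & Vijayaraghavan, 2017). Root-$M$ theory for mixtures of an unknown law uses additional structure, such as symmetry (Bordes et al., 2006; Hunter et al., 2007; Butucea & Vandekerkhove, 2014) or dependent labels (Gassiat & Rousseau, 2016). Moreover, the unit estimates in (1) are not a mixture of translates of one law, because their errors can differ between subgroups.

Our contribution has three parts.

1. We match the oracle at a separation that does not involve $M$, with unknown $S$ and unknown laws (Theorem 4.2).
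2. We improve on the oracle by transferring the shape of the random-effect law between subgroups (Theorem 4.3).
3. We give lower bounds for both the separation and the variance (Theorem 4.4).

Several ingredients have precedents. Our unit weights combine the complex-variable correction of Stefanski (1989) with Taylor expansions over independent subsamples, as in Koltchinskii & Li (2023). Our series inversion extends the formula of Bordes et al. (2006) for two components on the line. That shifts between labeled samples can be estimated adaptively goes back to Stein (1956), and the use of moments for this purpose to Newey (1988).

Section 2 builds the estimating functions, Section 3 gives the algorithm, and Section 4 states the guarantees. All proofs are in the supplementary material.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_m$ for the $L^m$ norm of a random vector, and $P_z^\perp$ for the projection off the columns of $z$. Let $\langle t\rangle=\min\{1,\max(0,t)\}$. A vector $e$ has *proxy* $\sigma^2$ if $\mathsf E\exp(a^\top e)\le\exp(\sigma^2\|a\|^2/2)$ for all $a$. Constants $c,C$ depend only on those in Assumptions 4.1 and 4.2, unless stated otherwise. Limits are taken as $M\to\infty$, and inequalities are asserted for large $M$.

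## 2. Methodology

### 2.1. Two-Layer Model

Unit $i$ has $n_i$ observations, with $N=\sum_i n_i$ and $n_{\min}=\min_i n_i$. The labels are nonrandom and $S\ge2$. Subgroup $s$ has $M_s$ units, and $M_{\min}=\min_sM_s$. The $u_i$ have law $G$, with mean zero and covariance $\Psi$.

The global layer needs no labels. We use

$$\widehat\beta=Q^{-1}\sum_i x_i^\top P_{z_i}^\perp y_i,\qquad Q=\sum_i x_i^\top P_{z_i}^\perp x_i .$$

### 2.2. Weighted Unit Summaries

Put

$$\nu=\frac{n_{\min}}{p+q},\qquad K=\Big\lceil\frac{8\log M}{\log\nu}\Big\rceil,\qquad h=(K/\nu)^{1/4}.$$

Unit $i$ takes $\lfloor n_i/2\rfloor$ rows as block 0, and forms $2K$ further disjoint blocks of $\lfloor n_i/(4K)\rfloor$ rows. A block of $m$ rows is *good* if its Gram matrix of $(x,z)$ has smallest eigenvalue at least $C_fm/2$. Here $C_f$ is the lower bound in Assumption 4.1, taken as known. The unit is *retained* if block 0 and at least $K$ other blocks are good.

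For a retained unit, let $V_{i0},\dots,V_{iK}$ be the least squares estimates of $\vartheta_i$ from block 0 and the first $K$ other good blocks. Draw independent $Z_i,Z_i'\sim\mathcal N(0,I_q)$, let $\zeta_i=Z_i+\sqrt{-1}\,Z_i'$, and set

$$U_i=V_{i0}+hZ_i,\qquad R_i=\operatorname{Re}\sum_{k=0}^K\frac1{k!}\prod_{j=1}^k\frac{\zeta_i^\top(V_{ij}-V_{i0})}{h}. \tag{2}$$

The signed weight $R_i$ is close to one. Under it, $U_i$ behaves like $\vartheta_i+hZ_i$ up to an error of order $1/M$, whatever the design and noise laws of the unit (Lemma S.1). Below, $\operatorname{ave}_i$ denotes the average over retained units.

### 2.3. Label-Free Estimating Functions

Fix tuning parameters $\lambda\ge1$ and $w\le1/2$. Call $\eta=(\omega_s,a_s)_{s\le S}$ *admissible* if $w/2\le\omega_s\le2$ and $\|a_r-a_s\|\ge22\lambda$ for $r\ne s$. We use the norm $\|\eta\|=\max_s(|\omega_s|\vee\|a_s\|)$. Define

$$\tilde\rho_r(x)=\min_{s\ne r}\Big\langle\frac{\|x+a_r-a_s\|^2-\|x\|^2}{\lambda^2}-1\Big\rangle,\qquad \rho_r=\frac{\tilde\rho_r}{\sum_t\tilde\rho_t}.$$

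If $r$ maximizes $x^\top a_r$, then $\tilde\rho_r(x)=1$. The denominator is therefore at least one, and the $\rho_r$ form a partition of unity. Introduce the operators

$$\mathcal A\psi(x)=\sum_t\omega_t\psi(x+a_t),\qquad \mathcal Bf(y)=\sum_r\frac{(\rho_rf)(y-a_r)}{\omega_r},$$

$$\mathcal Kf(x)=\sum_r\sum_{t\ne r}\frac{\omega_t}{\omega_r}(\rho_rf)(x+a_t-a_r).$$

Let $\chi(x)=\langle11-\|x\|/\lambda\rangle$. For a vector-valued polynomial $\ell$, put

$$\psi_s^{\rm loc}(y)=(\chi\ell)(y-a_s),\qquad f_s=\omega_s\ell-\mathcal A\psi_s^{\rm loc},$$

$$\psi_s^\ell(\cdot\,;\eta)=\psi_s^{\rm loc}+\mathcal B\sum_{k\ge0}(-\mathcal K)^kf_s. \tag{3}$$

The first term assigns nearby points to subgroup $s$. The series, which is a finite sum at every point, cancels the bias of this assignment for all $G$ at once (Lemma S.2).

With $\ell_0(x)=(1,x^\top)^\top$, our estimating function is

$$\Phi_{is}(\eta)=R_i\psi_s^{\ell_0}(U_i;\eta)-\chi(V_{i0}-a_s)\{R_i\ell_0(U_i-a_s)-\ell_0(V_{i1}-a_s)\}. \tag{4}$$

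The term in braces is a control variate. Section 3 computes $\widehat\eta=(\widehat\omega_s,\widehat\alpha_s)_s$ from (4).

### 2.4. Transferring the Random-Effect Law

Let $P$ list the monomials of degrees $1,\dots,d$ on $\mathbb R^q$. Define

$$J=\mathsf E\nabla P(u),\quad \Sigma_P=\mathsf{Cov}\,P(u),\quad \mathcal I_d=J^\top\Sigma_P^{-1}J,\quad B=\mathcal I_d^{-1}J^\top\Sigma_P^{-1}.$$

The subgroup and pooled moments of the random effects are estimated by

$$\widehat m_s(\ell)=\widehat\omega_s^{-1}\operatorname{ave}_iR_i\psi_s^\ell(U_i;\widehat\eta),\qquad \widehat m(\ell)=\sum_s\widehat\omega_s\widehat m_s(\ell).$$

The matrix $B$ is a function of the moments of $G$ up to order $2d$. Substituting the pooled estimates gives $\widehat B$, and we set

$$\widehat\alpha_s^{(d)}=\widehat\alpha_s+\widehat B\{\widehat m_s(P)-\widehat m(P)\}. \tag{5}$$

## 3. Computation

### 3.1. A Fixed-Point Algorithm

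**Step 1.** Call $V_{i1}$ *dense* if at least a fraction $w/2$ of the points $V_{j1}$ lie within $2\lambda$ of it. Greedily choose a maximal set of dense points with mutual distances above $6\lambda$. These are the initial $a_s$, and their number is $\widehat S$. Let $\omega_s$ be the fraction of points whose nearest center is $a_s$.

**Step 2.** Split $\operatorname{ave}_i\Phi_{is}(\eta)$ as $(\bar\Phi_s^0,\bar\Phi_s^1)\in\mathbb R\times\mathbb R^q$. Repeat the following simultaneous update $\lceil\log M\rceil$ times, and call the result $\widehat\eta$:

$$\omega_s\leftarrow\bar\Phi_s^0,\qquad a_s\leftarrow a_s+\bar\Phi_s^1/\bar\Phi_s^0. \tag{6}$$

Among retained units, let $\pi_s$ be the true proportion of subgroup $s$, and let $\bar V_s$ be its average of $V_{i1}$.

**Proposition 3.1 (Convergence).** *Under Assumptions 4.1–4.4, with probability tending to one, $\widehat S=S$ and the two steps take $O(M^2q+MSq\log M)$ arithmetic operations. After relabeling,*

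$$\max_s\big(|\widehat\omega_s-\pi_s|\vee\|\widehat\alpha_s-\bar V_s\|\big)=O_P\big(e^{-c\lambda^2}w^2M^{-1/2}\big).$$

### 3.2. Computational Considerations

One round of communication suffices. Each unit sends its contributions to $\widehat\beta$ and, if retained, $(U_i,R_i,V_{i0},V_{i1})$. This amounts to $O(p^2+q)$ numbers. The algorithm uses neither $S$ nor the variance components.

## 4. Theoretical Guarantees

### 4.1. Oracle Estimator

Let $\gamma$ stack $\beta,\alpha_1,\dots,\alpha_S$. The oracle $\widehat\gamma_{\rm OR}$ is the GLS estimator that uses the true labels and the weights $W_i=(\sigma_\varepsilon^2I+z_i\Psi z_i^\top)^{-1}$. Let $\Sigma_{\rm OR}$ be its covariance given the designs, and put $\sigma_N^2(v)=v^\top\Sigma_{\rm OR}v$.

**Assumption 4.1 (Design).** All rows of the matrices $(x_i,z_i)$ are independent, with uniformly bounded sub-Gaussian norms. The rows of unit $i$ have second-moment matrix $\Sigma_i$, with eigenvalues in $[C_f,C_f^{-1}]$.

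**Assumption 4.2 (Random Effects and Noise).** The designs, the $u_i$ and the noise entries $\varepsilon_{ik}$ are mutually independent. The $u_i$ and $\varepsilon_{ik}$ have proxy $\sigma^2$, with $\Psi\succeq\tau I$ and $\mathsf{Var}(\varepsilon_{ik})=\sigma_\varepsilon^2$. The constants $\sigma,\tau,\sigma_\varepsilon>0$ are fixed.

**Assumption 4.3 (Sizes).** $\nu\log\nu\gg\log M$ and $n_{\min}M_{\min}\gg\log S$.

Sizes, design laws and noise laws may depend on the unit, and hence on its label. The independence of the noise entries is not stated in Cheng et al. (2020), and we need it for (2). For fixed $p,q$ and $M_{\min}\to\infty$, Assumption 4.3 follows from their condition $M=o(e^{n_{\min}})$. Their restriction $S=o(N^{1/6})$ is not needed.

**Theorem 4.1 (Properties of the Oracle Estimator).** *Suppose Assumptions 4.1–4.3 hold. Let $\Lambda=\operatorname{diag}(Q/\sigma_\varepsilon^2,M_1\Psi^{-1},\dots,M_S\Psi^{-1})$, let $\tilde\gamma$ stack $\widehat\beta,\bar V_1,\dots,\bar V_S$, and let $v_N$ be any sequence of unit vectors.*

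*(i) Uniformly in $s$, subgroup $s$ retains a fraction $1-o_P(1)$ of its units.*

*(ii) $\|\Lambda^{1/2}\Sigma_{\rm OR}\Lambda^{1/2}-I\|=o_P(1)$ and $v_N^\top(\tilde\gamma-\widehat\gamma_{\rm OR})=o_P(\sigma_N(v_N))$.*

*(iii) If $M_{\min}\to\infty$ and $\max_in_i=o(N)$, then $v_N^\top(\widehat\gamma_{\rm OR}-\gamma)/\sigma_N(v_N)\Rightarrow\mathcal N(0,1)$.*

The oracle thus estimates $\alpha_s$ at the rate $M_s^{-1/2}$, however large the units are. This corrects the bound $\phi_N$ in Theorem 4.1 of Cheng et al. (2020). For two balanced subgroups, fixed $p,q$ and $n_i=M$, that bound is of the smaller order $\sqrt{\log M}/M$.

### 4.2. Theoretical Properties of the Proposed Estimators

**Assumption 4.4 (Signal and Tuning).** For a sufficiently large constant $C_0$,

$$M_{\min}\ge2wM,\qquad C_0\{q+\log(1/w)\}\le\lambda^2,\qquad 30\lambda\le\Delta,\qquad\lambda\to\infty .$$

**Theorem 4.2 (Oracle Property Without Recovery).** *Suppose Assumptions 4.1–4.4 hold, and let $\widehat\gamma$ stack $\widehat\beta,\widehat\alpha_1,\dots,\widehat\alpha_{\widehat S}$. Then $P(\widehat S=S)\to1$. After relabeling, for every sequence of unit vectors $v_N$,*

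$$v_N^\top(\widehat\gamma-\widehat\gamma_{\rm OR})=o_P(\sigma_N(v_N)). \tag{7}$$

*In particular, Theorem 4.1(iii) also holds for $\widehat\gamma$.*

Here $p,q,S,w$ and $G$ may all vary with $M$. When $q$ and $w$ are fixed, any $\Delta\to\infty$ is enough.

**Theorem 4.3 (Efficiency Beyond the Oracle).** *Suppose also that $q,d$ and $G$ are fixed, and that $G$ has a density $g$. Let $s$ be a subgroup with $M_s\to\infty$, $M_s/M\to\pi$ and $S\sqrt{M_s}=o(M)$. Then*

$$\sqrt{M_s}\,(\widehat\alpha_s^{(d)}-\alpha_s)\Rightarrow\mathcal N\big(0,\ \pi\Psi+(1-\pi)\mathcal I_d^{-1}\big).$$

*We have $\mathcal I_d^{-1}\preceq\Psi$, with equality if and only if $G$ and $\mathcal N(0,\Psi)$ have the same moments up to order $d+1$. If $g$ has finite Fisher information $\mathcal I$ for location, meaning $\sqrt g\in H^1(\mathbb R^q)$, then $\mathcal I_d\uparrow\mathcal I$ as $d\to\infty$.*

The condition on $S$ is automatic when the subgroups have comparable sizes. The limiting covariance of the oracle is $\Psi$. Hence, when $\pi<1$, (5) with $d$ large enough improves on the oracle for every non-Gaussian $g$. For example, if $q=1$ and $G$ has skewness $\kappa_3$ and excess kurtosis $\kappa_4$, then $\mathcal I_2^{-1}=\Psi\{1-\kappa_3^2/(\kappa_4+2)\}$.

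### 4.3. Optimality

**Theorem 4.4 (Lower Bounds).**

*(i) (Separation) Let the design rows, random effects and noise be standard Gaussian, with $\nu\log\nu\gg\log M$. Let $S=2$, $\alpha_1=0$ and $\alpha_2=(\Delta,0,\dots,0)^\top$. Suppose $w\le1/8$, $wM\to\infty$ and $\Delta\le\sqrt{2\log(1/w)}+A$ for a fixed $A\ge0$. Then no estimator, randomized or not, satisfies (7) for all label sequences with $M_{\min}\ge2wM$.*

*(ii) (Variance) In the setting of Theorem 4.3, suppose $\mathcal I$ is finite and $G$, including its covariance, is unknown. Even if all $L_i$ and $\vartheta_i$ are revealed, every regular estimator of $v^\top\alpha_s$ has limiting variance at least $v^\top\{\pi\Psi+(1-\pi)\mathcal I^{-1}\}v$ on the scale $\sqrt{M_s}$.*

Part (i) shows that $\Delta-\sqrt{2\log(1/w)}\to\infty$ is necessary. Our signal condition is therefore sharp up to its constant when $q=O(\log(1/w))$. We do not show that the term $q$ is needed in higher dimensions.

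The case $\Delta=1$, $w=1/8$, $n_i=M$, with $p,q$ fixed, meets the conditions of Theorem 4.2 of Cheng et al. (2020). By part (i), the local minimizer in that theorem cannot be selected from the data.

## Supplementary Material

### S.1. Proof of Theorem 4.1

We use Theorem 5.39 and Remark 5.40 of Vershynin (2012). Take $m$ independent sub-Gaussian rows in $\mathbb R^{p+q}$ with a common second-moment matrix $\Sigma$. With probability at least $1-2e^{-ct^2}$, their normalized Gram matrix is within $\max(b,b^2)$ of $\Sigma$, where $b=(C\sqrt{p+q}+t)/\sqrt m$.

*(i)* Assumption 4.3 gives $h\to0$, so every block has $m\gg p+q$ rows and is bad with probability at most $e^{-cm}$. A union bound over the at most $4^K$ sets of bad blocks shows that a unit is discarded with probability at most $e^{-cn_{\min}}$. For fixed $\epsilon>0$, the probability that some subgroup loses a fraction $\epsilon$ of its units is then at most

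$$\sum_s2^{M_s}e^{-c\epsilon n_{\min}M_s}\to0 .$$

*(ii)* Let $d_i=\|(x_i,z_i)^\top(x_i,z_i)/n_i-\Sigma_i\|/C_f$. Then $\mathsf Ed_i\le C\nu^{-1/2}$, so $\sum_in_id_i=o_P(N)$. Let $\Gamma_i$ be the population regression matrix of $x$ on $z$ in unit $i$, and $\Sigma_i^{x|z}$ the corresponding Schur complement. We have $\|\Gamma_i\|\le C$ and

$$b^\top x_i^\top P_{z_i}^\perp x_ib\ge(1-d_i)n_i\,b^\top\Sigma_i^{x|z}b,$$

$$\|x_ib-z_i\Gamma_ib\|^2\le(1+d_i)n_i\,b^\top\Sigma_i^{x|z}b .$$

Hence $Q\succeq cNI$ with probability tending to one. Also, uniformly in $b$, $\sum_i\|x_ib-z_i\Gamma_ib\|^2\le(1+o_P(1))b^\top Qb$.

Apply the identity

$$r^\top W_ir=\min_t\{\|r-z_it\|^2/\sigma_\varepsilon^2+t^\top\Psi^{-1}t\}$$

to $r=x_ib+z_ia_{L_i}$, and bound the minimum by its value at $t=a_{L_i}+\Gamma_ib$. Summing over $i$ and using $\sum_i\|\Psi^{-1/2}\Gamma_ib\|^2\le CM\|b\|^2=o_P(b^\top Qb)$ gives

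$$\Sigma_{\rm OR}^{-1}\preceq(1+o_P(1))\Lambda .$$

Now condition on the designs. The errors $e_{ij}=V_{ij}-\vartheta_i$ are independent of each other and of $u_i$. Their proxies are

$$C/(\nu q)\quad(j=0),\qquad Ch^4/q\quad(j\ge0). \tag{8}$$

So $\tilde\gamma$ is linear and unbiased. Its error is the sum of $(\widehat\beta-\beta,(\bar u_s)_s)$ and $(0,(\bar e_s)_s)$, where the bars are subgroup averages of $u_i$ and $e_{i1}$ over retained units. Since $\widehat\beta$ does not involve the $u_i$, the first vector has covariance $(1+o_P(1))\Lambda^{-1}$. The second has covariance at most $Ch^4\Lambda^{-1}$.

The Gauss–Markov theorem gives

$$0\preceq\mathsf{Cov}(\tilde\gamma-\widehat\gamma_{\rm OR})=\mathsf{Cov}(\tilde\gamma)-\Sigma_{\rm OR}\preceq o_P(1)\Lambda^{-1}.$$

Both claims follow.

*(iii)* Split $v_N$ as $(v_\beta,v_1,\dots,v_S)$. Its product with the first error vector is a sum of independent unit terms, each with proxy at most $C$ times its variance. That variance is at most

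$$Cn_i(1+d_i)\|Q^{-1}v_\beta\|^2+C\|v_{L_i}\|^2/M_{L_i}^2=o_P(v_N^\top\Lambda^{-1}v_N),$$

uniformly in $i$. Lyapunov's theorem and (ii) finish the proof. ∎

In Sections S.2–S.5 we condition on designs for which (i) holds. The symbols $M$ and $M_s$ then count retained units, while $K$ and $h$ keep their values. In particular, $\pi_s=M_s/M\ge w$ and $S\le1/w$.

### S.2. The Unit Weights

**Lemma S.1.**

*(a) For each fixed $m$, $\|R_i-1\|_m\le C_mh$.*

*(b) If $f(U_i)\in L^2$, then $\|\mathsf ER_if(U_i)-\mathsf Ef(\vartheta_i+hZ_i)\|\le\|f(U_i)\|_2/M$.*

*(c) The term in braces in (4) has mean zero given $(u_i,e_{i0})$.*

*Proof.* We drop the index $i$. If $e$ has proxy $s^2$ and is independent of $\zeta$, conditioning on $\zeta$ gives

$$\|\zeta^\top e\|_m\le Cs\sqrt m\,\|\zeta\|_m\le Csm\sqrt q .$$

By (8) and Hölder's inequality, the $k$-th term of (2) has $L^m$ norm at most $(Cmkh)^k/k!\le(C'mh)^k$. Summing over $k\ge1$ gives (a).

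Let $b=-e_0/h$. Given $(u,e_0,\zeta)$, the factors in (2) are independent with mean $\zeta^\top b$. Thus

$$\mathsf E(R\mid u,e_0,\zeta)=\operatorname{Re}\sum_{k\le K}(\zeta^\top b)^k/k! . \tag{9}$$

Since $h\ge\nu^{-1/4}$, we have $\|(\zeta^\top b)^k\|_2/k!\le(C\nu^{-1/4})^k\le2^{-k}\nu^{-k/8}$. So (9) is within $\nu^{-K/8}\le1/M$ of $\operatorname{Re}e^{\zeta^\top b}$ in $L^2$.

Integrating $e^{\zeta^\top b}$ over $Z'$ gives $\exp(Z^\top b-\|b\|^2/2)$. This is the likelihood ratio that shifts $Z$ by $b$, and the shift turns $U=\vartheta+e_0+hZ$ into $\vartheta+hZ$. The Cauchy–Schwarz inequality now gives (b).

Given $b$, the variable $\zeta^\top b$ is a circular complex Gaussian, so $\mathsf E(\zeta^\top b)^k=0$ for $k\ge1$. Gaussian integration by parts then gives $\mathsf EZ(\zeta^\top b)^k=b\,1\{k=1\}$. By (9), the conditional means of $R$ and $RU$ are $1$ and $V_0+hb=\vartheta$. The conditional mean of $V_1$ is also $\vartheta$, which proves (c). ∎

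### S.3. The Estimating Functions

**Lemma S.2.** *Let $\eta$ be admissible and $S\le1/w$. The series (3) is finite at every point, and the following hold.*

*(a) $\sum_t\omega_t\psi_s^\ell(x+a_t;\eta)=\omega_s\ell(x)$ for every $x$.*

*(b) If $\|y-a_t\|\le10\lambda$, then $\psi_s^\ell(y;\eta)=1\{t=s\}\ell(y-a_s)$.*

*(c) Let $\mathcal U$ be a convex set of admissible parameters, throughout which $\min_t\|y-a_t\|\le\varrho$ for some $\varrho\ge\lambda$. On $\mathcal U$, the norm and the Lipschitz constant of $\eta\mapsto\psi_s^\ell(y;\eta)$ are at most*

$$C_\ell\,\varrho^{\deg\ell+1}w^{-C\varrho^2/\lambda^2}.$$

*The constants $C$ and $C_{\ell_0}$ are absolute. For $\ell=\ell_0$, evaluation takes $O(qw^{-C\varrho^2/\lambda^2})$ operations.*

*Proof.* By construction,

$$\rho_r(x')>0\quad\Longrightarrow\quad\|x'+a_r-a_t\|^2>\|x'\|^2+\lambda^2\ \text{ for all }t\ne r. \tag{10}$$

So $\mathcal Kf(x)$ involves $f$ only at points $x'$ with $\|x'\|^2<\|x\|^2-\lambda^2$. It follows that $\mathcal K^kf(x)=0$ for $k>\|x\|^2/\lambda^2$. Likewise, $\mathcal Bf(y)$ involves only $f(y-a_r)$, where $a_r$ is the center nearest to $y$.

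Substitution gives $\mathcal A\mathcal B=I+\mathcal K$. The series therefore telescopes, and $\mathcal A\psi_s^\ell=\mathcal A\psi_s^{\rm loc}+f_s=\omega_s\ell$. This is (a).

By the separation of the centers, $f_s$ vanishes on the ball of radius $10\lambda$. By (10), so does every $\mathcal K^kf_s$. The second term of (3) thus vanishes within $10\lambda$ of any center, which gives (b).

For (c), expand that second term over the chains $x_0=y-a_{r_0}$, $x_j=x_{j-1}+a_{t_j}-a_{r_j}$, with $t_j\ne r_j$. A chain of length $k$ contributes

$$(-1)^k\frac{\rho_{r_0}(x_0)}{\omega_{r_0}}\prod_{j=1}^k\Big\{\frac{\omega_{t_j}}{\omega_{r_j}}\rho_{r_j}(x_j)\Big\}f_s(x_k).$$

There are at most $S^{2k+1}$ such chains. Where a contribution is nonzero, (10) gives $k\le\varrho^2/\lambda^2$ and $\|x_j\|\le\varrho$ for all $j$. Along a segment in $\mathcal U$, the contribution is Lipschitz and has zero derivative almost everywhere on its zero set. It suffices to bound the factors and their derivatives off that set.

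- Each weight factor is at most $4/w$, with derivative at most $C/w^2$.
- Each $x_j$ is $(2j+1)$-Lipschitz in $\eta$.
- The function $f_s$ and its derivative in $(x,\eta)$ are at most $C_\ell S\varrho^{\deg\ell}$.
- A ramp in $\tilde\rho_r(x)$ varies only where $\|x+a_r-a_t\|^2\le\|x\|^2+2\lambda^2$. Its derivative in $(x,\eta)$ is therefore at most $C\varrho$, however far apart the centers are. Hence the derivative of $\rho_r$ is at most $CS\varrho$.

The product rule and summation over chains give the bound, which $\psi_s^{\rm loc}$ also satisfies. Enumerating the chains gives the operation count. ∎

### S.4. Proofs of Proposition 3.1 and Theorem 4.2

Let $\eta_0=(\pi_s,\alpha_s)_s$ and $\bar\eta=(\pi_s,\bar V_s)_s$. The set

$$\mathcal U=\{\eta:\ \pi_s/2\le\omega_s\le2\pi_s,\ \|a_s-\alpha_s\|\le3\lambda\ \text{ for all }s\}$$

is compact and convex, and its elements are admissible.

**An envelope.** Let $\xi_i$ be the largest of the distances from $U_i,V_{i0},V_{i1}$ to $\alpha_{L_i}$. A $q$-vector $e$ with proxy $s^2$ satisfies $\mathsf E\exp\{\|e\|^2/(4s^2)\}\le2^{q/2}$. Hence $\mathsf Ee^{c_1\xi_i^2}\le3\cdot2^{q/2}$ for a constant $c_1>0$. Put

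$$D_{is}(\eta)=\Phi_{is}(\eta)-1\{L_i=s\}\ell_0(V_{i1}-a_s).$$

If $\xi_i\le7\lambda$, Lemma S.2(b) shows that $D_{is}=0$ throughout $\mathcal U$. Otherwise, apply Lemma S.2(c) with $\varrho=2\xi_i$, and use $\log(1/w)\le\lambda^2/C_0$. In this case the other terms of $D_{is}$, and their derivatives, are at most $C(1+|R_i|)\xi_i$. So the norm and the Lipschitz constant of $D_{is}$ on $\mathcal U$ are at most

$$H_i=C'(1+|R_i|)\exp(C\xi_i^2/C_0)\,1\{\xi_i>\lambda\}.$$

Only $C'$ depends on $C_0$, and we take it large enough that $H_i\ge\xi_i1\{\xi_i>\lambda\}$. Choose $C_0$ with $4C/C_0\le c_1/2$. Lemma S.1(a) and the Cauchy–Schwarz inequality give $\|H_i\|_2\le CC'2^{q/8}e^{-c_1\lambda^2/8}$. For $C_0$ large, it follows that

$$\|H_i\|_2\le\delta w^4,\qquad\delta=e^{-c_1\lambda^2/16}. \tag{11}$$

By Markov's inequality, the event $\mathcal E=\{\operatorname{ave}_iH_i\le\sqrt\delta\,w^4\}$ has probability at least $1-\sqrt\delta$.

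**The error at the truth.** Let $F_{is}(y)=\psi_s^{\ell_0}(y;\eta_0)-1\{L_i=s\}\ell_0(y-\alpha_s)$, so that $\|F_{is}(U_i)\|\le H_i$. By Lemma S.1(c), $\mathsf ED_{is}(\eta_0)=\mathsf ER_iF_{is}(U_i)$.

All the vectors $u_i+hZ_i$ have the same law $G_h$. Lemma S.2(a) therefore gives

$$\operatorname{ave}_i\mathsf EF_{is}(\vartheta_i+hZ_i)=\int\Big\{\sum_t\pi_t\psi_s^{\ell_0}(x+\alpha_t;\eta_0)-\pi_s\ell_0(x)\Big\}\,dG_h(x)=0 .$$

Write $\bar D_s=\operatorname{ave}_iD_{is}$. Lemma S.1(b) and (11) bound the mean of $\bar D_s(\eta_0)$ by $\delta w^4/M$. Independence bounds its total variance by $\delta^2w^8/M$. Since $S\le1/w$,

$$\max_s\|\bar D_s(\eta_0)\|=O_P(\delta w^3M^{-1/2}). \tag{12}$$

**Initialization.** On $\mathcal E$, fewer than $wM/4$ units have $\xi_i>\lambda$. Every dense point thus has a neighbor with $\xi_j\le\lambda$, and lies within $3\lambda$ of a true center. Conversely, every point with $\xi_i\le\lambda$ is dense, and each subgroup has such points. As $\Delta\ge30\lambda$, Step 1 selects exactly one point near each center. Its proportions are within $w/4$ of the $\pi_s$. Hence $\widehat S=S$, and the iteration starts in $\mathcal U$.

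**Contraction.** On $\mathcal E$, we have $\|\bar V_s-\alpha_s\|\le\lambda+w^{-1}\operatorname{ave}_iH_i\le2\lambda$. The map $\mathcal T$ defined by (6) can be written as

$$\omega_s\mapsto\pi_s+\bar D_s^0,\qquad a_s\mapsto\bar V_s+\frac{\bar D_s^1-\bar D_s^0(\bar V_s-a_s)}{\pi_s+\bar D_s^0}.$$

On $\mathcal U$ the denominator is at least $w/2$, and $\|\bar V_s-a_s\|\le5\lambda$. Therefore

$$\|\mathcal T\eta-\bar\eta\|\le\frac{C\lambda}{w}\max_s\|\bar D_s(\eta)\|,\qquad \operatorname{Lip}(\mathcal T)\le\frac{C\lambda}{w}\operatorname{ave}_iH_i\le\delta^{1/3}w^3 .$$

So $\mathcal T$ is a contraction of $\mathcal U$ into itself. Comparing its fixed point $\eta^*$ with $\mathcal T\eta_0$ gives

$$\|\eta^*-\bar\eta\|\le2\delta^{1/3}w^3\|\bar\eta-\eta_0\|+2\|\mathcal T\eta_0-\bar\eta\| .$$

We also have

$$\mathsf E\|\bar\eta-\eta_0\|^2\le\sum_sCq/M_s\le C\lambda^2/(w^2M). \tag{13}$$

By (12) and (13), $\|\eta^*-\bar\eta\|=O_P(\delta^{1/4}w^2M^{-1/2})$. After $\lceil\log M\rceil$ iterations, $\|\widehat\eta-\eta^*\|\le C\lambda\delta^{1/3}w^3/M$. This proves the error bound.

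**Cost.** Step 1 takes $O(M^2q)$ operations. By Lemma S.2(b) and (c), unit $i$ takes $O(q(S+H_i))$ operations per iteration, and $\sum_iH_i\le M$ on $\mathcal E$. This proves Proposition 3.1.

In particular, $\sum_sM_s\|\widehat\alpha_s-\bar V_s\|^2=o_P(1)$, so $\|\Lambda^{1/2}(\widehat\gamma-\tilde\gamma)\|=o_P(1)$. Theorem 4.2 now follows from Theorem 4.1(ii). ∎

### S.5. Proof of Theorem 4.3

In this section, constants may also depend on $q$ and $d$. Fix a polynomial $\ell$ of degree at most $2d$.

**Reduction to labeled moments.** The proofs of (11) and (12) apply equally to

$$R_i\{\psi_s^\ell(U_i;\eta)-1\{L_i=s\}\ell(U_i-a_s)\}.$$

Only $C'$ changes, and Lemma S.1(c) is not needed. Using the Lipschitz bound, (13) and Proposition 3.1 to pass from $\eta_0$ to $\widehat\eta$, we obtain, uniformly in $r$,

$$\widehat\omega_r\widehat m_r(\ell)=\pi_r\tilde m_r+o_P(w^2M^{-1/2}),\qquad\tilde m_r=\frac1{M_r}\sum_{L_i=r}R_i\ell(U_i-\widehat\alpha_r). \tag{14}$$

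**Linearization.** Put $\tilde u_i=U_i-\alpha_{L_i}$ and $b_r=\widehat\alpha_r-\alpha_r$. Let $\mu_h=\int\ell\,dG_h$ and $J_h=\int\nabla\ell\,dG_h$. As $h\to0$, these tend to $\mu_0=\mathsf E\ell(u)$ and $J_0=\mathsf E\nabla\ell(u)$. Taylor's formula gives

$$\tilde m_r=\frac1{M_r}\sum_{L_i=r}R_i\ell(\tilde u_i)-J_hb_r+\mathrm{rem}_r .$$

With probability tending to one, $\|b_r\|\le b_r^*:=\|\bar V_r-\alpha_r\|+M^{-1/2}$ for all $r$. For each fixed $m$, $\|b_r^*\|_m\le C_mM_r^{-1/2}$.

By Lemma S.1, the subgroup average of $R_i\nabla\ell(\tilde u_i)$ is within $CM_r^{-1/2}$ of $J_h$ in $L^2$. The finitely many higher Taylor coefficients are bounded in $L^2$. On the event above, $\|\mathrm{rem}_r\|$ is therefore dominated by a variable with mean at most $C/M_r$. Hence

$$\mathrm{rem}_s=O_P(1/M_s),\qquad\sum_r\pi_r\,\mathrm{rem}_r=O_P(S/M).$$

Both are $o_P(M_s^{-1/2})$.

Again by Lemma S.1, the independent variables $R_i\ell(\tilde u_i)-\mu_h-\{\ell(u_i)-\mu_0\}$ have mean $O(1/M)$ and variance $O(h^2)$. Also, $b_r=\bar u_r+\bar e_r+o_P(M^{-1/2})$ uniformly in $r$, and the $e_{i1}$ have variance $O(h^4)$.

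Let $\bar\ell_s$ and $\bar\ell$ be the subgroup and overall averages of $\ell(u_i)$, and let $\bar u$ be the overall average of $u_i$. Combining these facts with (14) and $\widehat\omega_s/\pi_s=1+o_P(M^{-1/2})$ yields

$$\widehat m_s(\ell)=\mu_h+\bar\ell_s-\mu_0-J_0\bar u_s+o_P(M_s^{-1/2}),$$

$$\widehat m(\ell)=\mu_h+\bar\ell-\mu_0-J_0\bar u+o_P(M_s^{-1/2}).$$

The matrix $\Sigma_P$ is invertible because $G$ has a density, and $J$ has full column rank because it contains $I_q$. So $\widehat B\to B$ in probability.

Let $\varphi_d=J^\top\Sigma_P^{-1}(P-\mathsf EP(u))$, which has covariance $\mathcal I_d$. Since $BJ=I$, (5) becomes

$$\widehat\alpha_s^{(d)}-\alpha_s=\bar u+\mathcal I_d^{-1}(\bar\varphi_{d,s}-\bar\varphi_d)+o_P(M_s^{-1/2}).$$

The two leading terms are uncorrelated, with covariances $\Psi/M$ and $(1/M_s-1/M)\mathcal I_d^{-1}$. Lyapunov's theorem gives the limit law.

**Comparison of variances.** The function $\varphi_d$ is the unique vector of polynomials of degree at most $d$ such that $\mathsf E\varphi_df=\mathsf E\nabla f$ for every polynomial $f$ of degree at most $d$. So for $j\le d$, $\varphi_j$ is the $L^2(G)$ projection of $\varphi_d$ onto polynomials of degree at most $j$. Also $\varphi_1(u)=\Psi^{-1}u$. Hence $\mathcal I_d$ is nondecreasing, and

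$$\mathcal I_d-\Psi^{-1}=\mathsf{Cov}(\varphi_d-\varphi_1).$$

This vanishes exactly when $\mathsf Euf(u)=\Psi\,\mathsf E\nabla f(u)$ for all such $f$. That is the recursion which determines the Gaussian moments up to order $d+1$.

If $\mathcal I$ is finite, integration by parts shows that $\varphi_d$ is the projection of the score $\varphi=-\nabla g/g$. Polynomials are dense in $L^2(G)$, because $G$ has an exponential moment. Hence $\mathcal I_d\uparrow\mathcal I$. ∎

### S.6. Proof of Theorem 4.4

*(i)* Suppose an estimator satisfies (7) for all the stated label sequences. Choosing the worst labels for each $M$ shows that the convergence is uniform over labels, and the same is true of Theorem 4.1. Both therefore hold when the labels are i.i.d. with $P(L_i=2)=3w$, since then $P(M_{\min}\ge2wM)\to1$.

Let $t_i$ be the first coordinate of $\vartheta_i-\alpha_2$, and put $T=\sum_i1\{L_i=2\}t_i$. By Theorem 4.1(i) and (ii), the first coordinate of the oracle's error for $\alpha_2$ is $T/M_2+o_P((wM)^{-1/2})$. Since $M_2/(3wM)\to1$ in probability, the estimator yields a statistic $\widehat T$ with

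$$\widehat T-T=o_P(\sqrt{wM}). \tag{15}$$

Given all the $\vartheta_i$, the labels are independent of each other and of $\widehat T$. The posterior probability $p_i$ of label 2 satisfies

$$\frac{p_i}{1-p_i}=\frac{3w}{1-3w}\exp(\Delta^2/2+\Delta t_i).$$

Let $\mathcal W=\{i:-A-2\le t_i\le-A-1\}$. For $i\in\mathcal W$, the exponent is at most $(\Delta-A)_+^2/2\le\log(1/w)$, so $1-p_i\ge1/6$.

The sum $\sum_ip_i1\{i\in\mathcal W\}$ has i.i.d. terms in $[0,1]$ and mean $c_AwM\to\infty$. With probability tending to one, the terms of $T$ indexed by $\mathcal W$ therefore have total conditional variance at least $c_A'wM$. Each is bounded by $A+2$. Conditioning also on $\widehat T$ and the other labels, the Berry–Esseen theorem gives

$$P\big(|T-\widehat T|\le\epsilon\sqrt{wM}\big)\le C_A\epsilon+o(1).$$

For small $\epsilon$, this contradicts (15).

*(ii)* We use the convolution theorem of Hájek (1970). Consider a one-parameter locally asymptotically normal sequence of models with information $j$, in which the rescaled target has derivative $b$. An estimator is regular if its centered limit law does not depend on the local parameter. The theorem says that this law is then a convolution of $\mathcal N(0,b^2/j)$ with another law.

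Let $\kappa$ be bounded, with $\mathsf E\kappa(u)=0$. For a local parameter $t$, multiply $g$ by $1+t\sqrt{M_s}\,\kappa/M$, and shift subgroup $s$ by $t\,\mathcal I^{-1}v/\sqrt{M_s}$. Absorb the mean of the tilted law into all the centers. This is a submodel of (1).

Given the $\vartheta_i$, the regression data carry no further information about $t$. The shifted and tilted family is differentiable in quadratic mean, with scores $\varphi$ and $\kappa$. The submodel is thus locally asymptotically normal, and for the target $\sqrt{M_s}\,v^\top\alpha_s$,

$$j=v^\top\mathcal I^{-1}v+2\pi\,v^\top\mathcal I^{-1}\mathsf E\varphi\kappa+\pi\,\mathsf E\kappa^2,\qquad b=v^\top\mathcal I^{-1}v+\pi\,\mathsf E(v^\top u)\kappa .$$

Let $\kappa$ tend in $L^2(G)$ to $\kappa^*=v^\top(u-\mathcal I^{-1}\varphi)$. Since $\mathsf E\varphi u^\top=I$,

$$\mathsf E\varphi\kappa^*=0,\qquad\mathsf E\kappa^{*2}=\mathsf E(v^\top u)\kappa^*=v^\top(\Psi-\mathcal I^{-1})v .$$

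Both $j$ and $b$ then tend to $v^\top\{\pi\Psi+(1-\pi)\mathcal I^{-1}\}v$, and so does $b^2/j$. ∎

## References

Bordes, L., Mottelet, S., and Vandekerkhove, P. Semiparametric estimation of a two-component mixture model. *The Annals of Statistics*, 34(3):1204–1232, 2006.

Butucea, C. and Vandekerkhove, P. Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics*, 41(1):227–239, 2014.

Chen, H. and Mukherjee, D. Adaptive estimation and inference in semi-parametric heterogeneous clustered multitask learning via Neyman orthogonality. arXiv:2605.01907, 2026.

Chen, X. and Yang, Y. Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67(6), 2021.

Cheng, C.-W., Qiao, X., and Cheng, G. Mutual transfer learning for massive data. In *ICML*, PMLR 119:1800–1809, 2020.

Dzemski, A. and Okui, R. Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters*, 203, 2021.

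Gassiat, E. and Rousseau, J. Nonparametric finite translation hidden Markov models and extensions. *Bernoulli*, 22(1), 2016.

Hájek, J. A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14:323–330, 1970.

Hunter, D. R., Wang, S., and Hettmansperger, T. P. Inference for mixtures of symmetric distributions. *The Annals of Statistics*, 35(1), 2007.

Koltchinskii, V. and Li, M. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.

Ma, S. and Huang, J. A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112(517):410–423, 2017.

Ndaoud, M. Sharp optimal recovery in the two component Gaussian mixture model. *The Annals of Statistics*, 50(4), 2022.

Newey, W. K. Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics*, 38(3):301–339, 1988.

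Regev, O. and Vijayaraghavan, A. On learning mixtures of well-separated Gaussians. In *FOCS*, 2017.

Stefanski, L. A. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods*, 18(12), 1989.

Stein, C. Efficient nonparametric testing and estimation. In *Proceedings of the Third Berkeley Symposium*, volume 1, 1956.

Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, pp. 210–268. Cambridge University Press, 2012.

Xu, H., Wang, M., and Wang, B. A difference standardization method for mutual transfer learning. In *ICML*, PMLR 162:24683–24697, 2022.

Xu, H., Shen, D., Wang, M., and Wang, B. Adaptive group personalization for federated mutual transfer learning. In *ICML*, 2024.
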